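# Hierarchical inverse regression models with anisotropic convolution-type operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hildebrandt, Bissantz and Dette (2013) studied additive signals in inverse regression, where additivity lowers both the dimension and the degree of ill-posedness. We determine how far other structural assumptions have these two effects. Our signals are arbitrary finite compositions of sums and unknown Hölder functions. The design density is known and has a polynomial lower bound. The convolution function is known, and its Fourier transform is smooth, has no zeros and decays polynomially, at a direction-dependent order described by a convex profile. A single estimator attains an explicit rate in each of these models. For normal errors and models without redundant arguments, this rate is minimax up to logarithmic factors. For product kernels and smoothness indices in a fixed range $[1,S]$, it follows that such a model escapes the curse of dimensionality only if it is a sum of low-dimensional terms. For additive and multiplicative signals we obtain the rate without convexity of the profile.

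Mathematical subject codes: primary, 62G08; secondary, 62G20, 62C20

## 1 Introduction

Telescopes and microscopes record a blurred and noisy version of the object of interest. A standard description of such data is the inverse regression model

$$Y_i=(\psi*\theta)(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

in which the signal $\theta:\mathbb R^d\to\mathbb R$ is unknown and the convolution function $\psi$ is known.

The dimension can enter this problem in two ways. If $\psi$ is a product of Laplace densities and $\theta$ has smoothness $s$, the optimal rate for the squared error is $n^{-2s/(2s+4d+d)}$. The term $d$ reflects the number of unknown coefficients, as in direct regression. The larger term $4d$ arises because an oscillation is damped once in every coordinate. Hildebrandt et al. (2013) admitted such kernels, which are not radially symmetric, and used the fact that an additive signal is blurred only by the marginals of $\psi$ [see also Bissantz et al. (2013)]. Additivity therefore removes the dimension from both terms. The same authors considered multiplicative signals and noted that their grid estimator fails for these unless $\psi$ factorizes. This leaves the question of which structural assumptions help for which convolution functions, and by how much.

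In direct regression, models built by composing low-dimensional functions are well understood [see Horowitz and Mammen (2007), Juditsky et al. (2009), Baraud and Birgé (2014), Schmidt-Hieber (2020) and Kohler and Langer (2021)]. For indirect observations, Klemelä and Mammen (2010) found the optimal rate for additive signals under periodic convolution. Their bound for general classes multiplies the whole entropy by the largest amplification of the noise. Abraham and Deo (2023) obtained posterior contraction rates for compositions in nonlinear inverse problems. They point out in their Remark 2.4 that their method cannot use the smoothing of the operator, because only pointwise norms behave well under composition. In density deconvolution, anisotropic errors were studied by Comte and Lacour (2013), and product densities by Rebelles (2015).

We describe $\psi$ by a *profile* $\beta$, where $\nu^{-\beta(\xi)}$ is the typical size of its Fourier transform at the frequency $(\nu^{\xi_1},\dots,\nu^{\xi_d})$. All rates below hold up to logarithmic factors, for a known design density with a polynomial lower bound. The lower bounds assume normal errors.

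Firstly, for convex profiles we determine the minimax rate of every hierarchical model without redundant arguments. It is

$$\max_u\ n^{-2s_u/(2s_u+2\beta(\xi_u)+d_u)}.\tag{1.2}$$

Here $u$ runs over the unknown functions in the model, $s_u$ is their smoothness, and $\xi_u$ and $d_u$ are read off from the way they are composed. One estimator attains (1.2) without knowing the structure or the smoothness.

Secondly, (1.2) shows that models which are equally easy in direct regression can differ greatly in (1.1). The table gives the exponent of $1/n$ when all unknown functions have smoothness 2. The two kernels have identical marginals.

| Signal | $\Phi_\psi(\omega)=\prod_j(1+\omega_j^2)^{-1}$ | $\Phi_\psi(\omega)=(1+\sum_j\omega_j^2)^{-1}$ |
|---|---|---|
| unrestricted | $4/(5d+4)$ | $4/(d+8)$ |
| $\sum_j\theta_j(x_j)$ or $\prod_j\theta_j(x_j)$ | $4/9$ | $4/9$ |
| $G(\sum_j\theta_j(x_j))$ | $4/(4d+5)$ | $4/9$ |

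Under the product kernel, one unknown link function cancels most of the benefit of additivity. Corollary 3.5 shows that this is a general phenomenon.

Thirdly, we find the minimax rate for multiplicative signals when $\psi$ does not factorize. It equals the additive rate for every convex profile, and it can be slower by a power of $n$ otherwise.

Section 2 introduces the models, the estimator and the assumptions. Section 3 states the results, and all proofs are given in Section 4.

## 2 Preliminaries

The predictors in (1.1) are independent with known density $f$. The errors are independent and identically distributed, independent of the predictors, with mean zero and variance $\sigma^2\in(0,\infty)$. We write $\Phi_h(\omega)=\int e^{i\langle\omega,x\rangle}h(x)\,dx$. The loss is the squared $L^2$-norm $\|\cdot\|_Q^2$ on $Q=[-1,1]^d$. Neither $\psi$ nor $\theta$ is assumed periodic, and $\theta$ need not decay. Inequalities between vectors are meant coordinatewise.

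### 2.1 Hierarchical signals

Let $s=k+\gamma$ with $k\in\mathbb N_0$ and $\gamma\in(0,1]$. The class $\mathcal H(s,t,R)$ of *radius* $R>0$ consists of all $h:\mathbb R^t\to\mathbb R$ with $|h(0)|\le R$, with $|\partial^\alpha h|\le R$ for $1\le|\alpha|\le k$, and with

$$|\partial^\alpha h(y)-\partial^\alpha h(y')|\le R|y-y'|^\gamma\qquad(|\alpha|=k,\ |y-y'|\le1).$$

By convention, $\mathcal H(\infty,t,R)$ is the set of linear forms with coefficients in $[-R,R]$.

A *model* $\mathcal T$ is a finite rooted tree. Each leaf $\ell$ has a label $j(\ell)\in\{1,\dots,d\}$, and labels may repeat. Each inner node $v$ has children $v_1,\dots,v_{t_v}$ and an index $s_v\in(0,\infty]$. At least one index is finite. Given $h_v\in\mathcal H(s_v,t_v,R)$, put

$$H_\ell(x)=x_{j(\ell)},\qquad H_v=h_v(H_{v_1},\dots,H_{v_{t_v}}).$$

The class $\Theta(\mathcal T,R)$ consists of all signals $\theta=H_{\rm root}$ of this form with $\|\theta\|_\infty\le R$. Additive models for a partition of the coordinates, interaction models, index models and additive models with unknown link are special cases.

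Write $v\prec u$ if $v$ is a proper descendant of $u$, and let $\rho(v,u)=\prod_{v\prec w\prec u}\min(s_w,1)$. For an inner node $u$ define $\xi_u\in[0,\infty)^d$ and $d_u$ by

$$\xi_{u,j}=\max_{\ell\prec u,\ j(\ell)=j}\frac1{\rho(\ell,u)},\qquad
d_u=\max\Big\{t_u,\ \max_{v\prec u,\ v\text{ inner}}\frac{t_v}{s_v\,\rho(v,u)}\Big\}.\tag{2.1}$$

Empty maxima and fractions with denominator $\infty$ are zero. If all indices are at least 1, then $\xi_u$ is the indicator vector of the set $I_u$ of labels below $u$.

### 2.2 Sums of products

Let $\mathcal I$ be a finite list of nonempty subsets of $\{1,\dots,d\}$, and let $s_1,\dots,s_d\in(0,\infty)$. The class $\Pi(\mathcal I,s,R)$ consists of the signals

$$\theta(x)=\sum_{I\in\mathcal I}\prod_{j\in I}\theta_{I,j}(x_j),\qquad\theta_{I,j}\in\mathcal H(s_j,1,R),\quad\|\theta_{I,j}\|_\infty\le R.$$

The list of all singletons gives the additive model. The single set $\{1,\dots,d\}$ gives the multiplicative model.

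### 2.3 The estimator

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ which equals 1 on $[-1,1]$, vanishes outside $[-2,2]$ and satisfies $\|\chi_0^{(k)}\|_\infty\le(Ck^2)^k$ for $k\ge1$. The usual construction from $e^{-1/x}$ has these properties. Put $\chi(x)=\prod_j\chi_0(x_j)$. Norms and inner products without subscript refer to $L^2([-\pi,\pi]^d)$.

For $k\in\mathbb N_0^d$, let $\mathcal E_k$ be the space of real trigonometric polynomials with frequencies in

$$\{\omega\in\mathbb Z^d:\ 2^{k_j}\le1+|\omega_j|<2^{k_j+1}\text{ for all }j\},$$

and let $P_k$ be the orthogonal projection onto $\mathcal E_k$. We estimate each $P_k(\chi\theta)$ separately. For $e\in\mathcal E_k$ define $K_e$ by $\Phi_{K_e}(\omega)=\Phi_{\chi e}(\omega)/\Phi_\psi(-\omega)$, and put

$$V_k=\sup\Big\{\int K_e^2/f:\ e\in\mathcal E_k,\ \|e\|=1\Big\}.$$

Under the assumptions below, $Y_iK_e(X_i)/f(X_i)$ has mean $\langle\chi\theta,e\rangle$.

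Let $N=\lceil\log_2n\rceil$. Consider all classes $\Theta$ from Sections 2.1 and 2.2 with at most $N$ nodes or terms, radius in $\{1,\dots,N\}$ and indices in $\{1/N,2/N,\dots,N\}$. For each of them and each $\delta\in\{1,2^{-1},\dots,2^{-N}\}$, choose a $\delta$-net $\mathcal N\subset\mathcal E_k$ of $P_k(\chi\Theta)$ of minimal cardinality. Give a point $\phi\ne0$ the weight

$$\Delta(\phi)=N^2+\min_{\mathcal N\ni\phi}\lceil\log|\mathcal N|\rceil,$$

and put $\Delta(0)=0$. The *candidates* are $0$ and all net points with $\Delta(\phi)\le n/16$. Their penalty is ${\rm pen}(\phi)=N\sqrt{V_k\Delta(\phi)/n}$.

For candidates $\phi\ne\phi'$ let $e=e(\phi,\phi')=(\phi-\phi')/\|\phi-\phi'\|$. Form $J=8(\Delta(\phi)+\Delta(\phi'))$ disjoint groups of $\lfloor n/J\rfloor$ observations, and let $\hat Z(\phi,\phi')$ be a median of the group means of $Y_iK_e(X_i)/f(X_i)$. Let $\hat\phi_k$ be a candidate which minimizes

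$${\rm crit}(\phi)={\rm pen}(\phi)+\max_{\phi'\ne\phi}\Big(|\hat Z(\phi,\phi')-\langle\phi,e(\phi,\phi')\rangle|-{\rm pen}(\phi')\Big)_+ .$$

The estimator $\hat\theta$ is the sum of $\hat\phi_k$ over $k\in\{0,\dots,N^2\}^d$, with its values truncated to $[-N,N]$. It depends only on the data, $\psi$ and $f$. The median of means goes back to Nemirovsky and Yudin (1983), and the selection rule is a penalized form of that in Goldenshluger (2009).

### 2.4 Technical assumptions

**Assumption 1.** There are $c>0$ and $r\in\mathbb N$ with $f(x)\ge c(1+|x|)^{-2r}$. Moreover, $\sup_x\sum_{k\in\mathbb Z^d}f(x+2\pi k)<\infty$.

A *profile* is a Lipschitz function $\beta:[0,\infty)^d\to[0,\infty)$ which is nondecreasing in each argument and satisfies $\beta(a\xi)=a\beta(\xi)$ for $a\ge0$. We put

$$m(\omega)=\exp\beta\big(\log(1+|\omega_1|),\dots,\log(1+|\omega_d|)\big).$$

**Assumption 2.** The function $\psi$ is real and integrable, and there are a profile $\beta$ and a constant $C$ with the following properties.

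(A) $\Phi_\psi$ has no zeros and is $r$ times continuously differentiable, and $|\partial^\alpha(1/\Phi_\psi)|\le Cm$ for $|\alpha|\le r$.

(B) $|\Phi_\psi(\omega)|\le C/m(\omega)$ whenever $C\min(|\omega_j|,|\omega_k|)\le\max(|\omega_j|,|\omega_k|)$ for all $j\ne k$.

**Assumption 3.** For every inner node $v$ with $s_v<\infty$ one can choose a leaf at or below each child of $v$ so that the $t_v$ chosen labels are distinct.

**Remark 2.1.** The heavy-tailed design in Remark 3.2 of Hildebrandt et al. (2013) satisfies Assumption 1. Assumption 3 excludes redundant arguments, as in $h(x_1,x_1)$, and is needed only for the lower bound. It always holds if no label is repeated.

**Example 2.2.** Let $b_l>0$, and let $A_l$ be finitely many matrices with $d$ columns whose null spaces intersect in $\{0\}$. Then

$$\Phi_\psi(\omega)=\prod_l(1+|A_l\omega|^2)^{-b_l/2}$$

is the Fourier transform of a probability density. Assumption 2 holds with the convex profile

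$$\beta(\xi)=\sum_lb_l\max\{\xi_j:\text{ column }j\text{ of }A_l\text{ is not zero}\}.$$

For (B), note that the largest term dominates in $A_l\omega$ when the $|\omega_j|$ are well separated. This family contains product kernels, with $\beta(\xi)=b\sum_j\xi_j$, and radial kernels, with $\beta(\xi)=b\max_j\xi_j$. It also contains successive blurs along oblique lines or planes.

## 3 Asymptotic properties

In the following statements $C$ does not depend on $n$, and $n$ is sufficiently large.

### 3.1 Hierarchical signals

Define

$$\kappa(\mathcal T)=\max_{u\text{ inner}}\frac{2\beta(\xi_u)+d_u}{s_u},$$

so that $n^{-2/(2+\kappa(\mathcal T))}$ is the rate (1.2).

**Theorem 3.1.** *Let Assumptions 1 and 2(A) hold with a convex profile. Then for every model $\mathcal T$ and every $R>0$,*

$$\sup_{\theta\in\Theta(\mathcal T,R)}E\|\hat\theta-\theta\|_Q^2\le(\log n)^C\,n^{-2/(2+\kappa(\mathcal T))}.$$

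**Theorem 3.2.** *Let Assumptions 1, 2(B) and 3 hold, and let the errors be normal. Then for every $R>0$,*

$$\inf_{\tilde\theta}\sup_{\theta\in\Theta(\mathcal T,R)}E\|\tilde\theta-\theta\|_Q^2\ge(\log n)^{-C}\,n^{-2/(2+\kappa(\mathcal T))},$$

*where the infimum is over all estimators. Convexity of the profile is not required.*

**Remark 3.3.** The quantities in (2.1) have the following meaning. If $h_u$ oscillates at frequency $\nu$, the signal can oscillate at frequency $\nu^{\xi_{u,j}}$ in all coordinates $j$ simultaneously. This oscillation has amplitude $\nu^{-s_u}$ and is damped by $\nu^{-\beta(\xi_u)}$. Its phase can carry about $\nu^{d_u}$ free parameters, which come from $h_u$ or from a function further down the tree. The ill-posedness of one function can thus combine with the complexity of another. Setting $\beta=0$ formally gives the direct rate of Schmidt-Hieber (2020).

### 3.2 The curse of dimensionality

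Let $e_j$ be the $j$th unit vector and $\mathbf 1=(1,\dots,1)$. Then $\beta(e_j)$ is the degree of ill-posedness of the $j$th marginal of $\psi$.

**Example 3.4.** Consider $\theta(x)=G(\theta_1(x_1)+\dots+\theta_d(x_d))$, where $G$ has smoothness $s_0$ and the $\theta_j$ have smoothness $s$. Formula (2.1) gives

$$\kappa=\max\Big\{\max_j\frac{2\beta(e_j)+1}{s},\ \frac{2\beta(\mathbf 1)+1}{s_0\min(s,1)}\Big\}.$$

The first term is the value for the additive model. For the product Laplace kernel the additive rate is therefore retained if and only if

$$s_0\ge\max(s,1)\,\frac{4d+1}5 .$$

The smoothness of the link has to grow linearly with the dimension. In direct regression $s_0=s\ge1$ suffices [see Horowitz and Mammen (2007), Schmidt-Hieber (2020)].

**Corollary 3.5.** *Let $\mathcal T$ satisfy Assumption 3, and let all its finite indices lie in $[1,S]$. Let $q$ and $t$ be the maxima of $|I_u|$ and $t_u$ over the nodes with finite index, and let $b>0$.*

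*(a) If $\beta(\xi)=b\max_j\xi_j$, then $\kappa(\mathcal T)\le2b+t$.*

*(b) If $\beta(\xi)=b\sum_j\xi_j$, then $2bq/S\le\kappa(\mathcal T)\le(2b+1)q$.*

*In both cases every signal of the model is a sum of functions of at most $q$ coordinates.*

Consider a sequence of such models in increasing dimension, with $b$ and $S$ fixed. For radial kernels, the exponent of the minimax rate stays away from zero as soon as each unknown function has a bounded number of *arguments*. For product kernels this happens if and only if each unknown function involves a bounded number of *coordinates*. Within this family, an additive structure with interactions of bounded order is then necessary for a dimension-free exponent.

### 3.3 Additive and multiplicative signals

For the classes of Section 2.2 put

$$\kappa(\mathcal I,s)=\max_{I\in\mathcal I}\ \max\Big\{2\beta(\xi)+\max_j\xi_j:\ \xi\ge0,\ \xi_j=0\text{ for }j\notin I,\ \sum_js_j\xi_j=1\Big\}.$$

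**Theorem 3.6.** *Let Assumptions 1 and 2 hold with any profile, convex or not. Then*

$$\sup_{\theta\in\Pi(\mathcal I,s,R)}E\|\hat\theta-\theta\|_Q^2\le(\log n)^Cn^{-2/(2+\kappa(\mathcal I,s))}.$$

*For normal errors, every estimator has maximal risk at least $(\log n)^{-C}n^{-2/(2+\kappa(\mathcal I,s))}$ over this class.*

**Remark 3.7.**

(1) For a convex profile the inner maximum is attained at a vertex $e_j/s_j$. The additive and the multiplicative model then share the value $\kappa=\max_j(2\beta(e_j)+1)/s_j$, whether or not $\psi$ factorizes.

(2) Let $d=2$ and $s_1=s_2=s$. Take $\psi=\frac12(\psi_1\otimes\psi_2+\psi_2\otimes\psi_1)$, where $\Phi_{\psi_i}(\omega)=(1+\omega^2)^{-b_i/2}$, $b_1>0$ and $b_2>b_1+\frac12$. Assumption 2 holds with

$$\beta(\xi)=\min(b_1\xi_1+b_2\xi_2,\ b_2\xi_1+b_1\xi_2).$$

The additive model has $\kappa=(2b_1+1)/s$, while the multiplicative model has the larger value $(b_1+b_2+\frac12)/s$. Products belong to the hierarchical model $h(\theta_1(x_1),\theta_2(x_2))$ with arbitrarily smooth $h$. Hence convexity cannot be dropped from Theorem 3.1.

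(3) We do not determine the rate of general hierarchical models for nonconvex profiles, nor the exact powers of $\log n$. The estimator searches over large nets and is not meant for computation.

## 4 Appendix

Constants $C$ and $c$ may change from line to line. We use two classical facts about trigonometric polynomials. By Jackson's theorem, a $2\pi$-periodic function in $\mathcal H(s,t,R)$ is uniformly within $CR2^{-ls}$ of a real polynomial of degree at most $2^l$ in each variable. By Bernstein's inequality, a polynomial $P$ of degrees $n_j$ satisfies $\|\partial^\alpha P\|_\infty\le\|P\|_\infty\prod_jn_j^{\alpha_j}$. Its Taylor series then gives

$$|P(x+iy)-P(x)|\le\|P\|_\infty\big(e^{\sum_jn_j|y_j|}-1\big).\tag{4.1}$$

We also use the following *rescaling*. If the arguments of $h\in\mathcal H(s,t,R)$ are multiplied by factors in $[0,M]$, where $M\ge1$, the radius becomes at most $2RM^{s+1}$, or $RM$ if $s=\infty$. Hence any $H_v$ may be divided by $M$ and this may be undone in the parent, whose radius grows polynomially in $M$.

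### 4.1 A frequency decomposition of hierarchical signals

Fix an integer $S\ge2$. In this subsection the class has at most $S$ nodes or terms, radius at most $S$ and indices in $[1/S,S]$. Constants depend only on $S$, $d$, $\beta$ and $\chi_0$. For a class $\Pi$, the factors play the role of the $h_v$, with $t_v=1$.

After rescaling, $|H_v|\le2$ on $[-2,2]^d$ for all nodes other than the root. Multiply each $h_v$ by a smooth cutoff which equals 1 on $[-2,2]^{t_v}$ and is supported in $[-3,3]^{t_v}$, and extend it $2\pi$-periodically. This does not change $\chi\theta$. We may therefore assume in this subsection that all $h_v$ are periodic.

Let $g_{v,l}$ be a Jackson approximation of $h_v$ of degree $2^l$, with coefficients rounded to multiples of $2^{-l(s_v+t_v)}$. Put $g_{v,-1}=0$ and $h_{v,l}=g_{v,l}-g_{v,l-1}$. Then

$$h_v=\sum_{l\ge0}h_{v,l},\qquad\|h_{v,l}\|_\infty\le C2^{-ls_v}.$$

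The *code of level* $z_0\ge0$ is the collection of all $g_{v,l}$ with $lt_v\le z_0$. As the $h_v$ vary, it takes at most

$$\exp\big(C(1+z_0)2^{z_0}\big)\tag{4.2}$$

values.

All functions below depend on $x$ and on the tuple $(h_v)$, and all bounds are uniform in both. For $z=(z_0,\dots,z_d)\ge0$, let $\mathcal V(z)$ be the linear space of functions which

- depend on $(h_v)$ only through the code of level $z_0$, and
- are real trigonometric polynomials of degree at most $2^{z_j}$ in each $x_j$.

Write $z+\tau$ for the vector with $\tau$ added to every coordinate. The spaces increase with $z$, and a product of $p$ elements of $\mathcal V(z)$ lies in $\mathcal V(z+\log_2p)$. For a set $\mathcal K$, let $\mathcal W_\tau(\mathcal K)$ be the linear span of the spaces $\mathcal V(z+\tau)$ with $z\in\mathcal K$.

Put $q_u=(d_u,\xi_u)$. Let $\mathcal K_u$ be the convex set of all $z\ge0$ which are dominated by a convex combination of the points $q_v/s_v$, where $v\preceq u$ is inner. Since $\rho(w,u)\le s_v\rho(w,v)$ for $w\prec v\prec u$, definition (2.1) gives

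$$q_v/s_v\le q_u\qquad(v\prec u).\tag{4.3}$$

Note also that $\xi_{u,j}\ge1$ for $j\in I_u$.

**Theorem 4.1.** *For every inner node $u$ and every integer $A\ge2$ there are functions $F_0,\dots,F_A$, involving only the coordinates in $I_u$, such that*

$$F_a\in\mathcal W_{C\log A}(a\mathcal K_u),\qquad\|F_a\|_\infty\le A^C2^{-a},\qquad\Big\|H_u-\sum_{a=0}^AF_a\Big\|_\infty\le A^C2^{-A}.$$

The proof splits the inner functions into a coarse and a fine part, in the spirit of Bony's (1981) paralinearization. Here the split is made at the wavelength of each component of the outer function.

**Proof.** We use induction from the leaves upwards, and write $s$, $t$, $q$, $\xi$ for the quantities belonging to $u$.

*Step 1: the arguments.* Apply the induction hypothesis with $A'=SA$ to the inner children of $u$, if there are any. For some $M$ with $1\le M\le A^C$, the vector of arguments of $h_u$ is then within $M2^{-A'}$, in each entry, of

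$$\mathbf H=\mathbf x+\sum_{a=0}^{A'}\mathbf H_a .$$

The vector $\mathbf x$ has entry $x_{j(\ell)}$ at a leaf child $\ell$ and entry 0 elsewhere. The vector $\mathbf H_a$ has entry 0 at leaf children. Its entry at an inner child $v$ lies in $\mathcal W_{\log_2M}(a\mathcal K_v)$ and is bounded by $M2^{-a}$. By (4.3) this entry also lies in $\mathcal V(aq+\log_2M)$. We put $\mathbf H_a=0$ for $a>A'$.

Since $h_u$ is Hölder continuous of order $\min(s,1)\ge1/S$,

$$\Big\|H_u-\sum_{0\le l\le A/s}h_{u,l}(\mathbf H)\Big\|_\infty\le A^C2^{-A}.\tag{4.4}$$

Fix $l\le A/s$ and put $\lambda=l+\lceil\log_2(MA')\rceil$. Define

$$\mathbf H^\circ=\mathbf x+\sum_{a\le\lambda}\mathbf H_a,\qquad\mathbf H^*(\zeta)=2^l\sum_{a>\lambda}\zeta^{a-\lambda}\mathbf H_a\quad(\zeta\in\mathbb C).$$

For $|\zeta|\le2$, each entry of $\mathbf H^*(\zeta)$ is bounded by $2^lA'M2^{-\lambda}\le1$. Taylor's formula gives

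$$h_{u,l}(\mathbf H)=\sum_{\alpha\in\mathbb N_0^t}B_\alpha\frac{\mathbf H^*(1)^\alpha}{\alpha!},\qquad B_\alpha=2^{-l|\alpha|}(\partial^\alpha h_{u,l})(\mathbf H^\circ).\tag{4.5}$$

*Step 2: the coefficients $B_\alpha$.* These are periodic entire functions of $(x_j)_{j\in I_u}$. Consider the strip $|{\rm Im}\,x_j|\le\eta_j$, where $\eta_j=(dM)^{-1}2^{-\lambda\xi_j}$.

For $a\le\lambda$, the entries of $\mathbf H_a$ have degrees $n_j\le M2^{a\xi_j}$. Since $\xi_j\ge1$, we have $\sum_jn_j\eta_j\le2^{a-\lambda}\le1$. By (4.1) their imaginary parts are at most $2M2^{-\lambda}$ on the strip. Summing over $a$, we see that every entry of $\mathbf H^\circ$ has imaginary part at most $4\cdot2^{-l}$. Bernstein's inequality and (4.1), applied to $h_{u,l}$, now give $|B_\alpha|\le C2^{-ls}$ on the strip, uniformly in $\alpha$.

The Fourier coefficient of $B_\alpha$ at $\omega$ is therefore at most $C2^{-ls}\exp(-\sum_j\eta_j|\omega_j|)$ in modulus. Let $\tilde B_\alpha$ be the Fourier series restricted to $|\omega_j|\le A^2/\eta_j$. Since $\eta_j^{-1}\le2^{CA}$,

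$$\|B_\alpha-\tilde B_\alpha\|_\infty\le C2^{-ls}e^{-A^2/2}\prod_j\eta_j^{-1}\le C2^{-ls-A}.$$

The function $\tilde B_\alpha$ is determined by $g_{u,l}$, $g_{u,l-1}$ and the $\mathbf H_a$ with $a\le\lambda$. As $t\le d_u$, it follows that

$$\tilde B_\alpha\in\mathcal V(\lambda q+C\log A).\tag{4.6}$$

*Step 3: ordering the terms by size.* Define $E_{l,p}$ by

$$\sum_\alpha\tilde B_\alpha\frac{\mathbf H^*(\zeta)^\alpha}{\alpha!}=\sum_{p\ge0}\zeta^pE_{l,p}.$$

The left side converges uniformly on $|\zeta|\le2$ and is bounded there by $C2^{-ls}$. Cauchy's estimate and (4.5) give

$$\|E_{l,p}\|_\infty\le C2^{-ls-p},\qquad\Big\|h_{u,l}(\mathbf H)-\sum_pE_{l,p}\Big\|_\infty\le C2^{-A}.\tag{4.7}$$

Let $p\le A$. Then $E_{l,p}$ is a finite linear combination of products of one $\tilde B_\alpha$ and at most $p$ further factors. The $i$th of these factors lies in $\mathcal V(a_iz^i+\log_2M)$, where $z^i\in\mathcal K_v$ for a child $v$ of $u$, $a_i>\lambda$ and $\sum_i(a_i-\lambda)=p$.

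By (4.3) we have $z^i\le q$, and hence $a_iz^i\le\lambda q+(a_i-\lambda)z^i$. In view of (4.6) and $\lambda-l\le C\log A$, the product lies in $\mathcal V(z+C\log A)$ with

$$z=ls\cdot\frac qs+\sum_i(a_i-\lambda)z^i .$$

The points $q/s$ and $z^i$ belong to the convex set $\mathcal K_u$, so $z\in(ls+p)\mathcal K_u$.

Finally, let $F_a$ be the sum of all $E_{l,p}$ with $\lceil ls\rceil+p=a$. There are at most $SA+1$ values of $l$, so the assertions follow from (4.4) and (4.7). ∎

The next lemma shows that a frequency block with strongly amplified noise contains correspondingly few distinguishable signals.

**Lemma 4.2.** *Let $\Theta$ be a hierarchical class and $\beta$ be convex, or let $\Theta$ be a class of sums of products and $\beta$ be any profile. Let $\kappa$ be the corresponding number from Section 3. For all $A\ge2$ and $k\in\mathbb N_0^d$, the set $P_k(\chi\Theta)$ has an $A^C2^{-A}$-net $\mathcal N\subset\mathcal E_k$ such that either $\mathcal N=\{0\}$ or*

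$$2^{2\beta(k)}(1+\log|\mathcal N|)\le A^C2^{A\kappa}.$$

**Proof.** We claim that $\theta$ is uniformly within $A^C2^{-A}$ of a finite sum of elements of spaces $\mathcal V(z)$ with

$$z_0+2\beta(z_1,\dots,z_d)\le A\kappa+C\log A.\tag{4.8}$$

In the hierarchical case, the left side is convex, monotone, homogeneous and Lipschitz in $z$. It is at most $\kappa$ at the points $q_v/s_v$, and hence on $\mathcal K_{\rm root}$. The claim follows from Theorem 4.1.

For a sum of products, expand every factor into its components $h_{v,l}$. A product of components with levels $l=(l_j)_{j\in I}$ lies in $\mathcal V((\max_jl_j,l))$ and is bounded by $C2^{-\sum_js_jl_j}$. The terms with $\sum_js_jl_j>A$ contribute at most $A^C2^{-A}$. The others satisfy (4.8) by the definition of $\kappa(\mathcal I,s)$.

The Fourier coefficients of $\chi_0$ are at most $(CA^2/|\omega|)^A$ in modulus. Thus $\chi$ is within $A^C2^{-A}$ on $[-\pi,\pi]^d$ of a fixed trigonometric polynomial of degree $CA^2$, and the claim also holds for $\chi\theta$.

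Now apply $P_k$. It annihilates $\mathcal V(z)$ unless $k_j\le z_j+1$ for all $j$. By (4.8), all surviving terms have

$$z_0\le z^*:=A\kappa-2\beta(k)+C\log A.$$

If $z^*<0$, no term survives and we take $\mathcal N=\{0\}$. Otherwise the projected sum is determined by the code of level $z^*\le CA$. We take its possible values as $\mathcal N$ and apply (4.2). ∎

### 4.2 The upper bounds

**Lemma 4.3.** *Under Assumptions 1 and 2(A) we have $V_k\le C2^{2\beta(k)}$. For bounded $\theta$ and $e\in\mathcal E_k$ with $\|e\|=1$, the variable $Y_1K_e(X_1)/f(X_1)$ has mean $\langle\chi\theta,e\rangle$ and variance at most $(\sigma^2+\|\psi\|_1^2\|\theta\|_\infty^2)V_k$.*

**Proof.** Write $e(x)=\sum_{\omega'}c_{\omega'}e^{i\langle\omega',x\rangle}$, so that $\Phi_{\chi e}(\omega)=\sum_{\omega'}c_{\omega'}\Phi_\chi(\omega+\omega')$. Since $\beta$ is Lipschitz, $m(\omega)\le C2^{\beta(k)}(1+|\omega+\omega'|)^C$ for each frequency $\omega'$ of $e$. As $\Phi_\chi$ is a Schwartz function, Leibniz' rule gives

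$$|\partial^\alpha\Phi_{K_e}(\omega)|\le C2^{\beta(k)}\sum_{\omega'}|c_{\omega'}|(1+|\omega+\omega'|)^{-d-1}\qquad(|\alpha|\le r).$$

By the Cauchy–Schwarz inequality the right side has $L^2$-norm at most $C2^{\beta(k)}$. Plancherel's theorem and Assumption 1 yield $\int K_e^2/f\le C2^{2\beta(k)}$.

In particular $K_e$ is integrable, and comparing Fourier transforms gives $\int\psi(x-y)K_e(x)\,dx=\chi(y)e(y)$. The formula for the mean follows from Fubini's theorem. The variance bound follows from $|\psi*\theta|\le\|\psi\|_1\|\theta\|_\infty$. ∎

**Proof of Theorem 3.1 and of the upper bound in Theorem 3.6.** Replace each infinite index by a large integer. This enlarges the class and leaves $\kappa$ unchanged. Next round all indices down to multiples of $1/N$, and increase the radius to a suitable fixed integer. The resulting class contains the given one and, for large $n$, is among those used in Section 2.3. Its value of $\kappa$ has changed by $O(1/N)$, and Lemma 4.2 applies to it with an $S$ independent of $n$.

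Fix $k$ and write $F=P_k(\chi\theta)$. By the inequalities of Chebyshev and Hoeffding, a median of $J$ group means of variables with variance $V$ differs from their mean by more than $2\sqrt{2JV/n}$ with probability at most $e^{-J/8}$. By Lemma 4.3, for large $n$ the inequality

$$|\hat Z(\phi,\phi')-\langle F,e(\phi,\phi')\rangle|\le{\rm pen}(\phi)+{\rm pen}(\phi')\tag{4.9}$$

therefore fails with probability at most $e^{-\Delta(\phi)-\Delta(\phi')}$. There are $e^{O(N\log N)}$ nets, and each contributes at most $e^{-N^2}$ to $\sum_{\phi\ne0}e^{-\Delta(\phi)}$. Hence (4.9) holds for all pairs and all blocks with probability at least $1-e^{-N^2/2}$. Because of the truncation, the complementary event contributes $o(1/n)$ to the risk.

Assume (4.9). Every candidate $\phi$ then satisfies ${\rm crit}(\phi)\le\|F-\phi\|+2\,{\rm pen}(\phi)$. If $\hat\phi_k\ne\phi$, write $e=e(\hat\phi_k,\phi)$ and $\hat Z=\hat Z(\hat\phi_k,\phi)$. We obtain

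$$\|\hat\phi_k-\phi\|\le|\langle\hat\phi_k,e\rangle-\hat Z|+|\hat Z-\langle F,e\rangle|+\|F-\phi\|\le{\rm crit}(\hat\phi_k)+2\,{\rm pen}(\phi)+\|F-\phi\|.$$

Since ${\rm crit}(\hat\phi_k)\le{\rm crit}(\phi)$, it follows that

$$\|\hat\phi_k-F\|\le3\|F-\phi\|+4\,{\rm pen}(\phi).\tag{4.10}$$

Take $A=\lceil N/(2+\kappa)\rceil$. By Lemma 4.2 there is a $\phi$ with $\|F-\phi\|\le N^C2^{-A}$ which is either zero or a net point with $2^{2\beta(k)}\Delta(\phi)\le N^C2^{A\kappa}$. The last bound is $o(n)$, so $\phi$ is a candidate. Lemma 4.3 and (4.10) give

$$\|\hat\phi_k-F\|^2\le N^C\big(2^{-2A}+2^{A\kappa}/n\big)\le N^Cn^{-2/(2+\kappa)}.$$

We sum over the $(N^2+1)^d$ orthogonal blocks. The omitted blocks contribute $O(2^{-cN^2})$ by Jackson's theorem, because $\chi\theta$ is uniformly Hölder continuous of some positive order. Finally, $\chi=1$ on $Q$, and truncation does not increase the error once $N\ge\|\theta\|_\infty$. ∎

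### 4.3 Tools for the lower bounds

From now on $\nu$ is a large integer and $L=\lceil\log^2\nu\rceil$. A quantity is *negligible* if it is $O(\nu^{-p})$ for every $p$, uniformly in all other variables. An example is $\nu^C2^{-L}$. The first lemma is a version of Assouad's method in terms of mutual information.

**Lemma 4.4.** *Let Assumption 1 hold, let $\psi$ be integrable and let the errors be normal. Let $s,d_*>0$ and $b\ge0$. Suppose that for each large $\nu$ there are finitely many independent random variables $U=(U_k)$ and a $2\pi$-periodic random function $\vartheta_U:\mathbb R^d\to[-1,1]$ with the following properties.*

*(i) For some nonrandom $\delta\in[L^{-C}\nu^{-s},\nu^{-s}]$ we always have $\delta\vartheta_U\in\Theta$.*

*(ii) Up to a negligible uniform error, $\vartheta_U$ is a trigonometric polynomial whose frequencies satisfy $|\Phi_\psi(\omega)|\le C\nu^{-b}$.*

*(iii) There are disjoint nonrandom sets $Q_k\subset Q$ with volumes $|Q_k|\le L^C\nu^{-d_*}$ and $\sum_k|Q_k|\ge c$. For $x\in Q_k$, the value $\vartheta_U(x)$ depends only on $U_k$ and has variance at least $L^{-C}$.*

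*Then the minimax risk over $\Theta$ is at least $(\log n)^{-C}n^{-2s/(2s+2b+d_*)}$.*

**Proof.** Use $\delta\vartheta_U$ as a prior. Periodicity, Assumption 1, property (ii) and Parseval's identity give $\int(\psi*\vartheta_U)^2f\le C\nu^{-2b}$.

Let $\mathcal J_k$ be the mutual information between $U_k$ and the data. By independence, $\sum_k\mathcal J_k$ is at most the mutual information between $U$ and the data. The latter is at most the mean Kullback–Leibler divergence from the model with $\theta=0$. Hence $\sum_k\mathcal J_k\le Cn\nu^{-2s-2b}$.

For $x\in Q_k$, Pinsker's inequality for the posterior and the prior of $U_k$ gives ${\rm Var}(E[\vartheta_U(x)\mid\text{data}])\le2\mathcal J_k$. The Bayes risk is therefore at least

$$\delta^2\sum_k\int_{Q_k}\big({\rm Var}\,\vartheta_U(x)-2\mathcal J_k\big)\,dx\ \ge\ \delta^2\big(L^{-C}-L^Cn\nu^{-2s-2b-d_*}\big).$$

Choose $\nu=\lceil(n\log^{C'}n)^{1/(2s+2b+d_*)}\rceil$ with $C'$ large. ∎

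We shall repeatedly use the following fact.

**(F)** Let $g$ be real and $2\pi$-periodic on $\mathbb R^t$, with $\|\partial^\alpha g\|_\infty\le(\mu L^C)^{|\alpha|}$ for $1\le|\alpha|\le L$, where $1\le\mu\le\nu^C$. Let $|\tau|\le L^C$. Then, for a suitable $C'$, the Fourier coefficients of $e^{i\tau g}$ with $|k|_\infty\ge\mu L^{C'}$ have negligible absolute sum. The absolute sum of all coefficients is at most a power of $\nu$.

Indeed, Faà di Bruno's formula for $\partial^\alpha e^{i\tau g}$ has at most $L^{|\alpha|}$ terms. So $e^{i\tau g}$ obeys the same derivative bounds with a larger $C$, and its $k$th coefficient has modulus at most $\min\{1,(\mu L^C/|k|_\infty)^L\}$.

The next lemma allows a rough inner function to move an oscillation to a higher frequency, leaving only a negligible part at the original one.

**Lemma 4.5.** *Let $\Lambda$ be an integer with $2\le\Lambda\le L^C$. For large $L$ there is a smooth $2\pi$-periodic function $p$ with range $[0,12\pi L^3]$ and $\|p^{(j)}\|_\infty\le L^{C'j}$ for $1\le j\le L$, such that*

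$$\Big|\frac1{2\pi}\int_0^{2\pi}e^{i\tau p(y)}\,dy\Big|\le2^{-L}$$

*whenever $|\tau-k|\le L^{-4}$ for an integer $k$ with $1\le|k|<\Lambda$.*

**Proof.** We first construct positive quadrature weights by duality, as in Mhaskar et al. (2001). Put $M=6L^3$, and let $P$ be a real algebraic polynomial of degree less than $L$ on $[0,1]$. Its Legendre expansion gives $\|P\|_\infty\le L^2\|P\|_1$, so its total variation is at most $2L^3\|P\|_1$.

For any points $y_i\in[i/M,(i+1)/M]$, $0\le i<M$, the Riemann sums of $P$ and of $|P|$ thus have error at most $\|P\|_1/3$. Consequently

$$\Big|\int_0^1P-\frac1M\sum_iP(y_i)\Big|\le\frac1{2M}\sum_i|P(y_i)|.$$

By the Hahn–Banach theorem there are weights in $[\frac1{2M},\frac3{2M}]$ at the points $y_i$ which integrate all such $P$ exactly.

Apply this to the points $j/(\Lambda M)$, $0\le j<\Lambda M$, separately in each residue class of $j$ modulo $\Lambda$. We obtain weights $a_j\ge1/(2\Lambda M)$ with sum 1 such that, for every residue $j_0$,

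$$\sum_{j\equiv j_0}a_jP\Big(\frac j{\Lambda M}\Big)=\frac1\Lambda\int_0^1P.\tag{4.11}$$

Divide $[0,\pi]$ into consecutive intervals of lengths $\pi a_j$. On the $j$th interval, parametrized linearly by $y\in[0,1]$, put $p=2\pi(j+\chi_0(y-2))/\Lambda$. Extend $p$ evenly and periodically. It is smooth and has the stated range and derivative bounds.

For $\tau=k+\eta$, the mean of $e^{i\tau p}$ equals a number of modulus at most 1 times

$$\sum_ja_j\,e^{2\pi ikj/\Lambda}\exp\Big(2\pi i\eta M\cdot\frac j{\Lambda M}\Big).$$

Since $|\eta|M\le6/L$, the function $y\mapsto e^{2\pi i\eta My}$ is within $2^{-L}$ on $[0,1]$ of its Taylor polynomial of degree $L-1$. With this polynomial in its place the sum vanishes, by (4.11) and because $\sum_{j_0=0}^{\Lambda-1}e^{2\pi ikj_0/\Lambda}=0$. ∎

The unknown parameters will enter through a random phase. Let $\mu$ be a positive integer, let $y_0\in\mathbb R^t$, and let $U_k$, $k\in(\mathbb Z/\mu\mathbb Z)^t$, be independent and uniform on $[0,2\pi]$. Put

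$$D_U(y)=\sum_{k\in\mathbb Z^t}U_{k\bmod\mu}\prod_{i=1}^t\chi_0(\mu y_i-y_{0,i}-2\pi k_i).\tag{4.12}$$

The summands have disjoint supports. The function $D_U$ is $2\pi$-periodic and satisfies the hypothesis of (F). Its derivatives of any fixed order $j$ are $O(\mu^j)$.

### 4.4 The lower bounds

**Proof of Theorem 3.2.** Let $u$ attain the maximum defining $\kappa(\mathcal T)$. Put $v=u$ if $d_u=t_u$, and otherwise let $v\prec u$ attain the maximum defining $d_u$. Both $s_u$ and $s_v$ are finite. Write $t=t_v$, and write $w^+$ for the parent of $w$. We verify the conditions of Lemma 4.4 with $s=s_u$, $b=\beta(\xi_u)$ and $d_*=d_u$.

*Step 1: the node functions.* Put $\nu_u=\nu$, $\Lambda_u=2$ and $T_u(y)=\cos(\nu y)$. Going down the tree, define the following for $w\prec u$.

- If $w$ is a leaf or $s_w\ge1$, put $\nu_w=\nu_{w^+}$, $\Lambda_w=\Lambda_{w^+}$ and $T_w(y)=y$.
- If $s_w<1$, put $\nu_w=\lceil\nu_{w^+}^{1/s_w}\rceil$ and $T_w(y)=y+\nu_{w^+}^{-1}p_w(\nu_wy)$, where $p_w$ is given by Lemma 4.5 with $\Lambda=\Lambda_{w^+}$. By (F), choose an integer $2\le\Lambda_w\le L^C$ such that for $|\tau|\le\Lambda_{w^+}$ the coefficients of $e^{i\tau p_w}$ with $|k|\ge\Lambda_w$ have negligible absolute sum.

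Then $\nu_{w^+}\asymp\nu^{1/\rho(w,u)}$. For inner nodes $w\preceq u$ other than $v$, and for $v$ itself, put

$$h_w(y)=T_w(y_1+\dots+y_{t_w}),\qquad h_v(y)=T_v\big(y_1+\dots+y_t+\nu_v^{-1}D_U(y)\big).$$

In (4.12) take $\mu=\lfloor\nu_v^\gamma L^{-C_0}\rfloor$, where $\gamma=1$ if $v=u$ and $\gamma=1/\max(s_v,1)$ otherwise. In all cases $\mu^t\ge L^{-C}\nu^{d_u}$. By (F), we can choose $C_0$ so that for $|\tau|\le\Lambda_v$ the coefficients of $e^{i\tau D_U}$ with $|k|_\infty>\nu_vL^{-4}/2$ have negligible absolute sum. The shift $y_0$ is chosen in Step 5.

*Step 2: the leaves.* At a leaf $\ell\prec u$ we insert $c_\ell x_{j(\ell)}$, absorbing the integer $c_\ell$ into the function of its parent. Let $\Lambda=\max_w\Lambda_w$. For each $j\in I_u$ choose a leaf $\ell_j\prec u$ with label $j$ and maximal $\nu_\ell$, and put $c_{\ell_j}=(L\Lambda)^j$. The remaining $c_\ell$ are chosen in $\{0,1\}$ as follows.

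Let $\Gamma$ be the $t\times d$ matrix whose $(i,j)$ entry is the sum of $c_\ell$ over the leaves with label $j$ at or below $v_i$. Consider the $t\times t$ minor whose columns are the labels provided by Assumption 3. It is a nonzero polynomial in the $c_\ell$, and each of its monomials contains exactly one variable of each of these labels.

Only one variable per label has been fixed, and its value is nonzero. Distinct monomials therefore remain distinct. So the minor is a nonzero polynomial in the remaining variables, of degree at most one in each, and it is nonzero for some choice of values in $\{0,1\}$. With this choice its modulus is at least 1.

Let $\vartheta_U=H_u$ be the resulting function. It is $2\pi$-periodic and bounded by 1. For inner $w\preceq u$ let $Z_w$ be the argument of $T_w$, so that $H_w=T_w(Z_w)$. For leaves put $Z_\ell=H_\ell=c_\ell x_{j(\ell)}$.

*Step 3: condition (i).* Let $w\prec u$ and $s_w<1$. Since $\nu_w^{s_w}\le2\nu_{w^+}$, we have for $|y-y'|\le1$

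$$|T_w(y)-T_w(y')|\le|y-y'|+L^C\nu_{w^+}^{-1}\min(1,\nu_w|y-y'|)\le L^C|y-y'|^{s_w}.$$

The function $\nu_v^{-1}D_U$ has bounded Lipschitz constant. If $v\prec u$ and $s_v\ge1$, it also has bounded radius in $\mathcal H(s_v,t,\cdot)$, because $\mu^{s_v}\le\nu_v$. The derivatives of $h_u$ of any fixed order $j$ are $O(\nu^j)$. Hence $\nu^{-s_u}h_u$ and all $h_w$ with $w\prec u$ have radius at most $L^C$, also after the $c_\ell$ are absorbed. Nodes with infinite index have received linear forms.

Let each ancestor of $u$ return the argument which leads to $u$, and set all other node functions to zero. Now rescale from the leaves upwards, dividing each inner $H_w$ by a nonrandom factor in $[1,L^C]$ so that every radius becomes at most $R$. This gives (i).

*Step 4: condition (ii).* Put $\eta_w=L^{-4}/2$ if $w\succeq v$, and $\eta_w=L^{-4}$ otherwise. Define

$$\Omega_w(\eta)=\{\lambda\in\mathbb Z:\ |\lambda/\nu_w-k|\le\eta\text{ for an integer }k\text{ with }1\le|k|<\Lambda_w\}.$$

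We claim that for $w\preceq u$ and $\lambda\in\Omega_w(\eta_w)$, the function $e^{i\lambda Z_w}$ is, up to a negligible uniform error, a linear combination of functions

$$\exp\Big(i\sum_{\ell\preceq w}\lambda_\ell Z_\ell\Big)\quad\text{with }\lambda_\ell\in\Omega_\ell(L^{-4})\text{ for every leaf }\ell\preceq w.\tag{4.13}$$

This is trivial for leaves. For an inner node $w\ne v$, the function $e^{i\lambda Z_w}$ is the product of the $e^{i\lambda H_{w'}}$ over the children $w'$. For $w=v$ we also expand $\exp(i\lambda\nu_v^{-1}D_U)$ into its Fourier series. Up to a negligible error, this shifts the frequency of each child by at most $\nu_vL^{-4}/2$. Negligible errors remain negligible under products of boundedly many unimodular functions, and under linear combinations with absolute coefficient sum at most $\nu^C$. In both cases it therefore suffices to treat $e^{i\lambda'H_{w'}}$ for a child $w'$ and $\lambda'\in\Omega_w(\eta_{w'})$.

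If $T_{w'}$ is the identity, this is the induction hypothesis. Otherwise

$$e^{i\lambda'H_{w'}}=\sum_{k\in\mathbb Z}b_k\,e^{i(\lambda'+k\nu_{w'})Z_{w'}},$$

where the $b_k$ are the Fourier coefficients of $\exp(i\lambda'\nu_w^{-1}p_{w'})$. The coefficient $b_0$ is negligible by Lemma 4.5. The terms with $|k|\ge\Lambda_{w'}$ are negligible by the choice of $\Lambda_{w'}$. For the other terms, $|\lambda'|/\nu_{w'}\le\Lambda_w\nu_w/\nu_{w'}\le L^{-4}/2$ for large $\nu$. Hence $\lambda'+k\nu_{w'}\in\Omega_{w'}(\eta_{w'})$, and the induction hypothesis applies. This proves the claim.

We apply it to $\vartheta_U=\cos(\nu Z_u)$. The function (4.13) has frequency $\omega_j=\sum_{j(\ell)=j}c_\ell\lambda_\ell$ in $x_j$, where $\nu_\ell/2\le|\lambda_\ell|\le\Lambda\nu_\ell$. The leaf $\ell_j$ dominates this sum, so for large $\nu$

$$\tfrac14(L\Lambda)^j\nu_{\ell_j}\le|\omega_j|\le2\Lambda(L\Lambda)^j\nu_{\ell_j}\quad(j\in I_u),\qquad\omega_j=0\quad(j\notin I_u).$$

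Here $\nu_{\ell_j}\asymp\nu^{\xi_{u,j}}$. For two nonzero coordinates of $\omega$, the ratio of the larger to the smaller modulus is thus at least $cL$, whether or not their exponents $\xi_{u,j}$ agree. Assumption 2(B) applies, and monotonicity of $\beta$ gives $|\Phi_\psi(\omega)|\le C\nu^{-\beta(\xi_u)}$.

*Step 5: condition (iii).* The vector $\mathbf H=(H_{v_1},\dots,H_{v_t})$ does not depend on $U$ or $y_0$. Since $|T_w(y)-y|\le CL^3/\nu_v$ for $w\prec v$,

$$|\mathbf H(x)-\Gamma x|\le CL^3/\mu.$$

Let $Q_k$ be the set of $x\in Q$ such that $\mu\mathbf H(x)-y_0\in2\pi k'+[-1,1]^t$ for some $k'\equiv k$ modulo $\mu$. Averaging over $y_0\in[0,2\pi]^t$ shows that some $y_0$ gives $\sum_k|Q_k|\ge\pi^{-t}|Q|$.

The entries of $\Gamma$ are at most $L^C$. Hence $\Gamma Q_k$ is covered by $L^C$ cubes of side $CL^3/\mu$. Since $\Gamma$ has a $t\times t$ minor of modulus at least 1, we obtain $|Q_k|\le L^C\mu^{-t}\le L^C\nu^{-d_u}$.

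Fix $x\in Q_k$. Then $Z_v=\sum_iH_{v_i}(x)+U_k/\nu_v$, so $\vartheta_U(x)$ depends only on $U_k$. As $U_k$ runs through $[0,2\pi]$, the value $Z_v$ covers an interval of length $2\pi/\nu_v$.

Suppose that $v\preceq w\prec u$ and that $Z_w$ covers an interval of length $2\pi/\nu_w$. Then $Z_{w^+}$ covers an interval of length $2\pi/\nu_{w^+}$. This is clear if $T_w$ is the identity, and otherwise it holds because $p_w$ runs through its whole range $[0,12\pi L^3]$. Thus $\vartheta_U(x)=\cos(\nu Z_u)$ takes both values $1$ and $-1$.

Moreover, $|T_w'|\le L^C\nu_w/\nu_{w^+}$, so the chain rule gives $|\partial\vartheta_U(x)/\partial U_k|\le L^C$. The events $\vartheta_U(x)\ge\frac12$ and $\vartheta_U(x)\le-\frac12$ therefore both have probability at least $L^{-C}$. This gives the variance bound in (iii), and Lemma 4.4 completes the proof. ∎

**Proof of the lower bound in Theorem 3.6.** Let $I$ and $\xi$ attain the maximum defining $\kappa(\mathcal I,s)$, and let $\xi_i$ be the largest coordinate of $\xi$. Put $\nu_j=L^j\lceil\nu^{\xi_j}\rceil$ for $j\in I$, and

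$$\vartheta_U(x)=\cos\big(\nu_ix_i+D_U(x_i)\big)\prod_{j\in I\setminus\{i\}}\cos(\nu_jx_j).$$

Here $D_U$ is given by (4.12) with $t=1$, $y_0=0$ and $\mu=\lfloor\nu^{\xi_i}L^{-C_0}\rfloor$. We apply Lemma 4.4 with $s=1$, $b=\beta(\xi)$ and $d_*=\xi_i$.

The $j$th factor, multiplied by $c\nu_j^{-s_j}$, is an admissible $\theta_{I,j}$. Set all other terms of the signal to zero. Since $\sum_js_j\xi_j=1$, condition (i) holds.

For large $C_0$, fact (F) shows that, up to a negligible error, all frequencies satisfy $\nu_j/2\le|\omega_j|\le2\nu_j$ for $j\in I$ and $\omega_j=0$ otherwise. Assumption 2(B) gives (ii).

Finally, let $Q_k$ be the set of $x\in Q$ for which $\mu x_i\in2\pi(k+\mu\mathbb Z)+[-1,1]$ and $\cos(\nu_jx_j)\ge\frac12$ for all $j\in I\setminus\{i\}$. Then $|Q_k|\le C/\mu$ and $\sum_k|Q_k|\ge c$. On $Q_k$ the value $\vartheta_U(x)$ depends only on $U_k$ and has variance at least $4^{-d}$. This is (iii). ∎

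**Proof of Corollary 3.5.** All factors $\rho$ equal 1. For a node $u$ with finite index, $\xi_u$ is therefore the indicator vector of $I_u$, and $d_u\le t$. Assumption 3 gives $t\le q$. Since $\beta(\xi_u)=b$ in case (a) and $\beta(\xi_u)=b|I_u|$ in case (b), the bounds follow from the definition of $\kappa(\mathcal T)$. Every signal is a linear combination of coordinates and of the functions $H_u$ at the topmost nodes with finite index, and each of these involves at most $q$ coordinates. ∎
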